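\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\boldsymbol{\ell}}

\begin{document}
\title{Shunting Puzzles on Arbitrary Track Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shunting (switching) puzzle asks for wagons of equal length to be rearranged by one engine on tracks of limited length. Blackburn showed that on a fan of sidings, the inglenook, linear inequalities in the track lengths decide whether this can always be done. We give a criterion of this kind for every fixed track plan. When wagons are interchangeable, finitely many linear inequalities decide exactly which positions can be reached. When the wagons must be put in order, finitely many linear inequalities and congruences decide whether this can always be done, up to the removal of a number of wagons that depends only on the plan. Both criteria can be computed from the plan. If the plan is not fixed, reachability is PSPACE-complete.
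\end{abstract}

\section{Introduction}

This paper asks when a shunting puzzle can be solved on an arbitrary track plan. We begin with an informal account of the answer, which needs no mathematical background. We then discuss earlier work and outline the later sections.

\subsection{A non-technical summary}

The best known shunting puzzles on model railways are Alan Wright's \emph{Inglenook Sidings} and John Allen's \emph{Timesaver}. An inglenook is a fan of dead-end sidings reached from one headshunt. Suppose there are $s\geq2$ sidings holding $m_1,\ldots,m_s$ wagons, and the headshunt holds the engine and $h\geq2$ wagons. Blackburn~\cite{Blackburn} proved that $w\geq 2$ wagons can always be put into a desired order if and only if
\begin{equation}
\label{eqn:inglenook}
w\leq h-1+m_1+\cdots+m_s-\max\{h-1,m_1,\ldots,m_s\}.
\end{equation}

His argument uses the fact that the engine can work the whole fan from one place. This fails for Timesaver, which has a run-round loop and sidings that face both ways. On such a plan the engine may have to clear one track just to reach the place from which it can clear another.

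Figure~\ref{fig:loop} shows a small example. The engine starts at the western buffer stop, there are $w$ wagons, and $h_0\geq2$. To reach the eastern headshunt the engine must clear one side of the loop, and it can do so exactly when
\[
w\leq a+h_1-1\qquad\text{or}\qquad w\leq b+h_1-1.
\]

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick]
\draw (0,0)--(10,0);
\draw (2.4,0)--(3.2,0.9)--(6.8,0.9)--(7.6,0);
\draw (0,-0.2)--(0,0.2) (10,-0.2)--(10,0.2);
\node[below] at (1.2,0) {$h_0$};
\node[above] at (5,0.9) {$a$};
\node[below] at (5,0) {$b$};
\node[below] at (8.8,0) {$h_1$};
\end{tikzpicture}
\caption{A run-round loop. Each label is the number of vehicles that the track holds, with the engine counting as one.}
\label{fig:loop}
\end{figure}

For larger plans it is not obvious that any finite list of conditions covers all track lengths. The contents of the tracks behave like counters that can be tested for zero, and such counters can in general simulate a computer. We show that a finite list nevertheless exists. Take any track plan, with whatever loops, kick-back sidings, ovals and reversing triangles you like. We assume that there is one engine, that all vehicles have the same length, and that nothing is parked on the points.
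\begin{itemize}
\item[(a)] Suppose we only care how many wagons end up in each place. Then finitely many linear inequalities, combined with `and' and `or', say exactly when the puzzle can be solved. The same inequalities serve for all track lengths.
\item[(b)] Suppose we want to be able to put the wagons in any order. Then there is a similar test, which may also involve remainders on division by fixed numbers. A puzzle that fails the test cannot always be solved. A puzzle that passes can always be solved once at most $c$ suitable wagons are taken away, where $c$ does not depend on the track lengths.
\end{itemize}
So every plan has a piecewise linear formula like~\eqref{eqn:inglenook} for the largest number of wagons that works, correct to within a constant. The constant we obtain is large, so (b) is informative only when there are many wagons.

Two ideas lie behind these results. First, once the engine's itinerary is chosen, interchangeable wagons behave like a fluid, and only a bottleneck can stop them. There are infinitely many itineraries, but finitely many combinations of bottlenecks turn out to explain every failure. Second, if we take a wagon away and go on shunting its ghost, then a real wagon can change places with the ghost whenever the two meet. The ghosts act as the gaps in a sliding block puzzle, and it is known exactly when such a puzzle can be solved.

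\subsection{Related literature}

The closest earlier result is Blackburn's criterion~\cite{Blackburn}, which is exact but applies only to fans. We know of no earlier criterion for general plans. Simonis and Quesada~\cite{SimonisQuesada} study the inglenook computationally. Blackburn reduces his problem to moving cards between bounded piles; for the number of moves in that model see Han et al.~\cite{Han} and Szegedy and Yu~\cite{SzegedyYu}, and for the hardness of minimising it see Geft~\cite{Geft}.

When every vehicle can move by itself, shunting resembles a sliding puzzle on a graph. Wilson~\cite{Wilson} determined when such a puzzle can always be solved if one vertex is empty. Kornhauser, Miller and Spirakis~\cite{KMS} dealt with any number of empty vertices; see Brunck and Kwan~\cite{BrunckKwan} for a recent proof. Hanou, de Weerdt and Mulderij~\cite{Hanou} use sliding puzzles to model the parking of train units in tree-shaped yards. In our puzzles only the engine is powered, and we apply the theorem of~\cite{KMS} to a graph on the wagons rather than to the track. Our hardness result is in the spirit of that of Demaine, Grosof and Lynch~\cite{PushPull} for a robot that pushes and pulls blocks.

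Our treatment of interchangeable wagons owes much to the \emph{sequential flow problem} of Colcombet, Fijalkow and Ohlmann~\cite{CFO}, studied further by Gimbert, Mascle and Totzke~\cite{GMT}. The idea of combining well-quasi-orders, the max-flow min-cut theorem and distance automata comes from~\cite{CFO}. In those papers the capacities are given as part of the instance. We need one formula that is valid for all values of the capacities, and Lemma~\ref{lem:jars} provides it.

\subsection{Structure of the paper}

Section~\ref{sec:statements} defines the puzzles and states the main results, Theorems~\ref{thm:main} and~\ref{thm:shapes}. It then deduces Theorem~\ref{thm:shapes} from a lemma about a simpler puzzle, played with beans in jars. Section~\ref{sec:jars} proves this lemma, and Section~\ref{sec:order} proves Theorem~\ref{thm:main}. Section~\ref{sec:hard} shows that the problem becomes PSPACE-complete when the plan may vary (Theorem~\ref{thm:hard}).

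\section{Problem statement and a simpler puzzle}
\label{sec:statements}

\begin{definition}
A \emph{track plan} consists of \emph{tracks} $1,\ldots,k$, each with two \emph{ends}, and a set of \emph{joins}. A join is an unordered pair of ends of different tracks. A \emph{route} is a sequence of distinct tracks, each given a direction, in which the end where we leave one track is joined to the end where we enter the next.
\end{definition}

An end that lies in no join is a buffer stop, and an end that lies in several joins leads to a set of points. The plan need not be planar. Let $\bl=(\ell_1,\ldots,\ell_k)$ be a vector of positive integers, the \emph{lengths} of the tracks. The \emph{vehicles} are one engine and a set $W$ of wagons.

\begin{definition}
A \emph{position} distributes the vehicles into $k$ ordered lists, one on each track, with at most $\ell_i$ vehicles on Track~$i$. A \emph{move} chooses a route containing the engine's track and produces a new position by redistributing the vehicles on this route among its tracks, keeping their order along the route. We write $P\approx Q$, and call the positions $P$ and $Q$ \emph{equivalent}, when a sequence of moves takes $P$ to $Q$.
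\end{definition}

So in one move we set the points, and the engine runs to and fro, coupling and uncoupling at either end. An inglenook has a track of length $h+1$ with one end joined to each siding. Our engine may enter a siding, but it gains nothing by doing so, since no other siding is available until it returns.

The wagons on a track without the engine form one \emph{rake}. Those on the engine's track form two rakes, one on each side. So there are $k+1$ rakes, some of which may be empty.

\begin{definition}
The \emph{shape} $\bx$ of a position records the engine's track and the number of wagons in each rake. We write $\bx\approx\by$ when some position of shape $\bx$ is equivalent to some position of shape $\by$. The puzzle $(\bl,\bx)$ \emph{can always be solved} when all positions of shape $\bx$ are equivalent.
\end{definition}

We write $\bx(S)$ for the sum of the coordinates of $\bx$ indexed by $S$. Equivalence survives relabelling the wagons, and also removing the same wagons from both positions. Hence a puzzle that can always be solved keeps this property when wagons are removed.

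A \emph{linear criterion} is a finite Boolean combination of linear inequalities with integer coefficients, in integer variables. A \emph{Presburger criterion} may also use linear congruences with fixed moduli. Presburger's theorem (see~\cite{Haase}) says that a statement built from such criteria with quantifiers over the integers is equivalent to a Presburger criterion, and that this criterion can be computed.

\begin{theorem}
\label{thm:main}
From any track plan we can compute a constant $c$ and a Presburger criterion $\Phi$ such that the following hold for all lengths $\bl$ and all shapes $\bx$.
\begin{enumerate}
\item If $(\bl,\bx)$ can always be solved, then $\Phi(\bl,\bx)$ holds.
\item If $\Phi(\bl,\bx)$ holds, then removing some set of at most $c$ wagons gives a puzzle that can always be solved.
\end{enumerate}
\end{theorem}

Call a function \emph{piecewise linear} if its domain splits into finitely many parts, each defined by a Presburger criterion, on each of which it is an affine function with rational coefficients.

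\begin{corollary}
\label{cor:largest}
Fix a track plan, and let $w^*(\bl)$ be the largest number of wagons in a puzzle $(\bl,\bx)$ that can always be solved. There are a piecewise linear function $f$ and a constant $c$ such that $f(\bl)-c\leq w^*(\bl)\leq f(\bl)$ for all $\bl$.
\end{corollary}

For interchangeable wagons we need neither the constant nor the congruences.

\begin{theorem}
\label{thm:shapes}
From any track plan we can compute a linear criterion in $\bl$, $\bx$ and $\by$ that holds exactly when $\bx$ and $\by$ are shapes for the lengths $\bl$ and $\bx\approx\by$.
\end{theorem}

We prove Theorem~\ref{thm:shapes} using a puzzle that has no engine and no ordering.

\begin{definition}
A \emph{Beans in Jars puzzle} has jars $1,\ldots,k$, symbols $\lambda_1,\ldots,\lambda_n$, and a finite directed multigraph whose vertices are \emph{modes} and whose edges are \emph{operations}. An operation $\alpha$ specifies a set $J_\alpha$ of jars and, for every jar $t$, a \emph{limit} $b_\alpha(t)\in\{0,\lambda_1,\ldots,\lambda_n\}$.

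Give the symbols positive integer values. A \emph{state} is a pair $(q,x)$, where $q$ is a mode and $x\in\mathbb{Z}_{\geq0}^k$. An operation $\alpha$ from $q$ to $q'$ may take $(q,x)$ to $(q',x')$ if $x$ and $x'$ have the same total, agree outside $J_\alpha$, and satisfy $x_t,x'_t\leq b_\alpha(t)$ for every $t$.
\end{definition}

\begin{lemma}
\label{lem:jars}
Given a Beans in Jars puzzle and modes $q$ and $q'$, we can compute finite sets $F_1,\ldots,F_r$ of triples $(A,B,v)$, where $A$ and $B$ are sets of jars and $v\in\mathbb{Z}_{\geq0}^n$, with the following property. For all positive $\lambda$, and all $x$ and $y$ with equal totals, a non-empty sequence of operations takes $(q,x)$ to $(q',y)$ if and only if each of $F_1,\ldots,F_r$ contains a triple with
\begin{equation}
\label{eqn:cut}
x(A)-y(B)\leq v\cdot\lambda.
\end{equation}
\end{lemma}

The proof is in Section~\ref{sec:jars}. To apply the lemma we need one observation.
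\begin{itemize}
\item[($*$)] In a connected graph whose vertices have positive capacities, any two distributions with the same total are linked by unit transfers along edges.
\end{itemize}
Indeed, to take a unit from a non-empty vertex to a vertex with room, use each edge of a path between them once. Let each internal vertex give before it receives if it is full, and receive before it gives otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:shapes}]
A join is \emph{in sight} if it is used by a route containing the engine's track. A \emph{step} takes the vehicle nearest to a join in sight across that join, provided there is room. Every step is a move. Conversely, every move is a sequence of steps, by ($*$) applied to its route. So we may work with steps.

Suppose the engine is on Track~$i$, with ends $e$ and $\bar e$. We use the same letters for the rakes between the engine and these ends. Form a graph on the rakes with an edge for each join in sight, and let $C$ and $\bar C$ be the components containing $e$ and $\bar e$. These depend only on the plan and on $e$, and they may coincide. Every edge lies in $C$ or $\bar C$. While the engine stays on Track~$i$, the total in each component is constant.

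Call a shape \emph{normal} if one of the two rakes beside the engine is empty. We describe it by a state $(e,x)$, where rake $e$ is empty and $x_t$ is the number of wagons on Track~$t$. Consider the following operations in mode $e$, where $e$ is an end of Track~$i$. Unless stated otherwise, the limits are $\ell_i-1$ for Track~$i$ and $\ell_t$ for every other Track~$t$.
\begin{itemize}
\item[(O1)] Do nothing; or change to a mode $e'$, where $e'$ is an end joined to $e$, with limit $\ell_{i'}-1$ on its track $i'$.
\item[(O2)] Redistribute wagons between the two tracks of a join that is in sight and does not involve $e$.
\item[(O3)] With limit $\ell_i-2$ on Track~$i$, redistribute wagons between two tracks joined to $e$.
\item[(O4)] Change to mode $\bar e$, with limit $0$ on Track~$i$. If $C=\bar C$, this may also be done with limit $\ell_i-2$.
\end{itemize}
All of these can be carried out by steps. In (O3) the wagons pass one at a time through the spare place on Track~$i$. In the second form of (O4) we repeatedly transfer a unit along a path from $\bar e$ to $e$, as in ($*$); the spare place means that $e$ may receive before $\bar e$ gives.

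We claim that these operations link any two equivalent normal shapes. A single step between normal shapes is an instance of (O1) or (O2), with (O4) used when Track~$i$ has no wagons. So consider a sequence of steps from $(e,x)$ to $(e',x')$ that has intermediate shapes, none of them normal. The engine stays on Track~$i$ throughout. The first step adds a wagon to this track, which already has one, and the last step removes a wagon from it. Hence $\ell_i\geq3$ and $x_i,x'_i\leq\ell_i-2$. There are three cases.
\begin{itemize}
\item Suppose that $C=\bar C$. Regard Track~$i$ as one vertex of capacity $\ell_i-2$. Then (O2) and (O4) allow transfers across every join in sight, and ($*$) applies.
\item Suppose that $C\neq\bar C$ and $e'=e$. Operations (O2) and (O3) connect $C\setminus\{e\}$, so we can give $C$ its final distribution. We then do the same for $\bar C$ using (O2).
\item Suppose that $C\neq\bar C$ and $e'=\bar e$. Use (O2) to give $\bar C$ its final distribution. Track~$i$ now has no wagons, so we may apply (O4), and then deal with $C$ using (O2).
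\end{itemize}
This proves the claim.

Now treat separately each way of specifying which tracks have length $1$, length $2$, and length at least $3$. In each case the sign of every limit is known. Discard the operations with a negative limit, and take the positive limits as the symbols $\lambda_1,\ldots,\lambda_n$. Lemma~\ref{lem:jars} then gives a linear criterion for normal shapes.

Finally, let $\bx$ be a shape that is not normal. If $C=\bar C$ and all the tracks in this component are full, then no step is possible and $\bx$ is equivalent only to itself. Otherwise define $\bx^*$ by filling, within each component, the tracks other than $i$ in numerical order. Any surplus stays on Track~$i$, on one fixed side of the engine if $C=\bar C$.

We have $\bx\approx\bx^*$. When $C\neq\bar C$, apply ($*$) with the present sizes of $e$ and $\bar e$ as their capacities. When $C=\bar C$, first make a spare place on Track~$i$ if necessary, by transferring a unit along a shortest path from $\{e,\bar e\}$ to a track with room. Then empty one rake as in (O4), and argue as in the first case above.

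If $\bx^*$ is normal, we replace $\bx$ by $\bx^*$. If it is not, then neither $e$ nor $\bar e$ can ever be emptied, and the shapes equivalent to $\bx$ are exactly those with the engine on Track~$i$ and the same total in each component. We treat $\by$ in the same way. The coordinates of $\bx^*$ are obtained from $\bl$ and $\bx$ by addition, subtraction, maxima and minima, so the result is still a linear criterion.
\end{proof}

\section{The Beans in Jars puzzle}
\label{sec:jars}

We use two known results. The first follows from the lemmas of Dickson and Higman~\cite{Higman}. In a disjoint union of finitely many copies of $\mathbb{Z}_{\geq0}^n$, ordered coordinatewise, any family of finite down-sets has only finitely many minimal members under inclusion.

The second is Hashiguchi's limitedness theorem~\cite{Hashiguchi}. Given a non-deterministic finite automaton with non-negative integer costs on its transitions, we can decide whether there is an $N$ such that every accepted word has an accepting run of cost at most $N$.

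\begin{proof}[Proof of Lemma~\ref{lem:jars}]
An \emph{itinerary} is a non-empty walk $\alpha_1\cdots\alpha_m$ from $q$ to $q'$ in the graph of modes. To each itinerary we attach a network. It has nodes $(t,\tau)$ for each jar $t$ and $0\leq\tau\leq m$, and nodes $z_\tau$ for $1\leq\tau\leq m$. Its arcs are
\[
\begin{array}{ll}
(t,\tau-1)\to(t,\tau)&\text{when }t\notin J_{\alpha_\tau},\\
(t,\tau-1)\to z_\tau\to(t,\tau)&\text{when }t\in J_{\alpha_\tau},
\end{array}
\]
each with capacity $b_{\alpha_\tau}(t)$. The itinerary can take $x$ to $y$ exactly when the network has an integral flow with supply $x_t$ at $(t,0)$ and demand $y_t$ at $(t,m)$ for every $t$.

A \emph{cut} is a set $X$ of nodes. Its \emph{label} is the triple $(A,B,v)$, where $A=\{t:(t,0)\in X\}$, $B=\{t:(t,m)\in X\}$, and $v_p$ counts the arcs leaving $X$ whose capacity is the symbol $\lambda_p$. By the max-flow min-cut theorem, the flow exists if and only if the label of every cut satisfies~\eqref{eqn:cut}.

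Order the triples by setting $(A,B,v)\leq(A,B,v')$ when $v\leq v'$. Call a finite down-set $F$ \emph{blocking} if every itinerary has a cut whose label is in $F$. This notion does not involve $x$, $y$ or the values of the symbols. Let $F_1,\ldots,F_r$ be the finitely many minimal blocking sets.

Now fix $\lambda$, $x$ and $y$, and let $F$ be the set of all triples that violate~\eqref{eqn:cut}. Since each $\lambda_p$ is a positive integer, $F$ is a finite down-set. The target is unreachable exactly when $F$ is blocking, and so exactly when $F$ contains one of $F_1,\ldots,F_r$. This is the required criterion.

It remains to compute suitable sets. Any finite list of blocking sets will do if it is \emph{complete}, meaning that every blocking set contains one of them. We enumerate and test, in the manner of Valk and Jantzen~\cite{ValkJantzen}. A finite automaton can read an itinerary, guess a cut layer by layer, remember $A$, and count the coordinates of $v$ up to any fixed threshold. So we can decide whether a given finite down-set is blocking, by testing an inclusion of regular languages. We list the blocking sets one by one, and the list eventually becomes complete.

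We must recognise when this happens. A list $F_1,\ldots,F_r$ is incomplete if and only if we can choose one triple from each set so that the down-set $\Delta$ of triples lying above none of the chosen ones contains a blocking set. There are finitely many choices. For each, $\Delta$ contains a blocking set if and only if, for some $N$, every itinerary has a cut with label in $\Delta$ and $\sum_p v_p\leq N$. Membership of $\Delta$ depends on $v$ only up to a threshold. So there is an automaton whose accepting runs on an itinerary are its cuts with labels in $\Delta$, each with cost $\sum_p v_p$. We check whether it accepts every itinerary, and if so we apply Hashiguchi's theorem.
\end{proof}

\section{Putting the wagons in order}
\label{sec:order}

This section proves Theorem~\ref{thm:main}. We first show that a shunting puzzle with a few wagons removed can imitate a sliding puzzle. We then show that each way in which the sliding puzzle can fail is detected by a Presburger criterion.

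Write $P-Z$ for the position $P$ with the wagons in $Z$ removed, and $P^{ab}$ for $P$ with wagons $a$ and $b$ exchanged.

\begin{definition}
The \emph{contact graph} $H(P)$ has the wagons of $P$ as its vertices. Distinct wagons $a$ and $b$ are adjacent when $P-\{b\}\approx P^{ab}-\{b\}$.
\end{definition}

In words, if $b$ is absent then $a$ can take its place. Exchanging the two labels shows that the relation is symmetric.

Given $Z\subseteq W$, put a pebble on each vertex of $H(P)$ outside $Z$, and name it after that vertex. A pebble may slide along an edge to an empty vertex. An \emph{arrangement} is an injective map $\pi:W\setminus Z\to W$, and it is \emph{reachable} if it can be obtained from the initial one by sliding. Let $P[\pi]$ be obtained from $P$ by removing the wagons outside the image of $\pi$ and renaming each $\pi(u)$ as $u$.

\begin{lemma}
\label{lem:contact}
Let $P$ be a position and $Z\subseteq W$.
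\begin{itemize}
\item[(a)] Equivalent positions have the same contact graph, and consecutive wagons of a rake are adjacent in it.
\item[(b)] If $\pi$ is reachable, then $P[\pi]\approx P-Z$.
\item[(c)] Suppose that, in a reachable arrangement, two pebbles are joined by a path whose internal vertices (if any) are empty. Then they are adjacent in $H(P-Z)$.
\end{itemize}
\end{lemma}

\begin{proof}
The first statement in (a) holds because equivalence survives relabelling and removal. The second holds because $P-\{b\}=P^{ab}-\{b\}$ for consecutive wagons. For (b), consider a slide from $a$ to $b$. In the relation $P-\{b\}\approx P^{ab}-\{b\}$, remove the wagons at the other empty vertices and relabel. This shows that the slide does not change the equivalence class of $P[\pi]$. For (c), slide the two pebbles until they are on adjacent vertices, in an arrangement $\pi$. Adjacency survives the removal of other wagons, so the pebbles are adjacent in $H(P[\pi])$. This graph equals $H(P-Z)$ by (a) and~(b).
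\end{proof}

Two consequences will be used repeatedly. By (c), the surviving wagons of a component of $H(P)$ lie in one component of $H(P-Z)$. Also, if $H(P)$ is connected and $|Z'|=|Z|$, then by ($*$) some reachable $\pi$ leaves exactly $Z'$ empty, and by (b) this $\pi$ is an isomorphism from $H(P-Z)$ to $H(P-Z')$.

A \emph{side} of a connected graph is a set of vertices with exactly one edge leaving it. A side and its complement both induce connected subgraphs. A \emph{nest} is a chain of sides whose sizes are consecutive integers. We use the following consequence of the theorem of Kornhauser, Miller and Spirakis~\cite{KMS}. (See the Main Theorem of~\cite{BrunckKwan}: a `hallway' with $m+1$ vertices, in the sense of that paper, gives a nest of $m$ sides.)

\begin{lemma}
\label{lem:kms}
Let $m\geq1$, and let $H$ be a connected graph that is not a cycle and has no nest of $m$ sides. If at least $m+1$ vertices are empty, then every arrangement of pebbles on $H$ is reachable.
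\end{lemma}

Long nests are the awkward case, because removing wagons shifts them. We need a way to mark a definite point in a nest before any wagons are removed. Fix integers $D\geq3$ and $j$. A \emph{$j$-nest} is a nest $(U_t)$ indexed by $j-4D\leq t\leq j+4D$, with $|U_t|=t$. Write $v_t$ for the vertex in $U_t\setminus U_{t-1}$. The edge leaving $U_{t-1}$ ends at $v_t$, since otherwise it would also be the edge leaving $U_t$, and $v_t$ would be isolated. It follows that each $v_t$ has degree $2$, and that the edge leaving $U_t$ is $v_tv_{t+1}$ when $|t-j|<4D$.

\begin{definition}
Suppose that $H(P)$ is connected. A \emph{barrier} of $P$ is a side $V$ of $H(P)$ with $|V|=j$ such that, for every set $Z$ of $D$ wagons, $V\setminus Z$ belongs to a $j$-nest of $H(P-Z)$.
\end{definition}

\begin{lemma}
\label{lem:barrier}
Suppose that $H(P)$ is connected and $|Z|=D$. Every $j$-nest of $H(P-Z)$ has a member of the form $V\setminus Z$, where $V$ is a barrier of $P$.
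\end{lemma}

\begin{proof}
Write $H=H(P)$ and $H'=H(P-Z)$, and let $(U_t)$ be the nest. We begin with a claim. Let $X$ be a side of $H$ with $j\leq|X|<j+4D$. If the pebbles on $X$ form a member of the nest in one reachable arrangement, then they do so in all.

To see this, suppose they form $U_t$. Then $|X|-D\leq t\leq|X|$, so $|t-j|<4D$. A pebble that is about to leave $X$ is joined through empty vertices to some pebble outside $X$. By Lemma~\ref{lem:contact}(c), it must be $v_t$. Similarly, a pebble that is about to enter $X$ is joined through empty vertices to a pebble on $X$, and so is $v_{t+1}$. The claim follows.

By Lemma~\ref{lem:contact}(c), the neighbours of a component of the induced subgraph $H[Z]$ form a clique in $H'$. So each of these components, of which there are at most $D$, is adjacent to at most two of $v_{j+1},\ldots,v_{j+2D+1}$. Choose $v_t$ from this list with no neighbour in $Z$. Let $X$ consist of $U_t$ and the components of $H[Z]$ adjacent to it. Such a component is adjacent to a vertex of $U_t\setminus\{v_t\}$, so all its neighbours lie in $U_t$. Hence every edge of $H$ leaving $X$ is an edge of $H'$ leaving $U_t$. So $X$ is a side of $H$, and $j<|X|\leq j+3D+1<j+4D$.

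There are more than $j+4D$ pebbles, so some reachable arrangement $\pi$ fills $X$. By the claim, the pebbles on $X$ then form $U_{|X|}$. The pebble on $X$ at the edge leaving $X$ is joined through empty vertices to a pebble outside, so it is $v_{|X|}$, which is not in $U_j$. Thus all neighbours of $V=\pi(U_j)$ are occupied, and Lemma~\ref{lem:contact}(c) shows that $V$ is a side of $H$.

The claim now applies to $V$. For the initial arrangement, it says that $V\setminus Z$ is in the nest. For any other set $Z'$ of $D$ wagons, take a reachable arrangement that leaves $Z'$ empty. It maps our nest to a $j$-nest of $H(P-Z')$ that has $V\setminus Z'$ as a member. So $V$ is a barrier.
\end{proof}

We now build the criterion $\Phi$. Let $\mathcal{N}$ be the finite set of linear forms in the rake sizes $\by$ consisting of the $\by$-parts of the inequalities in Theorem~\ref{thm:shapes}, together with the forms $\by(S)$ for all sets $S$ of rakes. The integer points of a rational polyhedral cone form a finitely generated monoid, whose generators can be computed~\cite[Theorem~16.4]{Schrijver}. Apply this to the finitely many cones obtained by prescribing weak signs for the forms in $\mathcal{N}$. We obtain $D_0\geq1$ such that every integer vector $\bz$ is a sum of integer vectors $\mathbf{g}$ with $\|\mathbf{g}\|_1\leq D_0$, where for each $\nu\in\mathcal{N}$ the value $\nu(\mathbf{g})$ is zero or has the sign of $\nu(\bz)$. From now on, $D=3D_0$.

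Given $\bl$, $\bx$ and $j$, the \emph{type} of a shape $\by$ records:
\begin{itemize}
\item the engine's track;
\item the truth value of each inequality in the criterion for $\bx\approx\by$;
\item the numbers $\by(S)$ and $\by(S)-j$ for all $S$, truncated to the interval $[-4D,4D]$.
\end{itemize}
The number of possible types depends only on the plan. Call two distinct shapes \emph{close} if they are equivalent to $\bx$, have the same type, and differ by at most $D_0$ in the norm $\|\cdot\|_1$.

Any two shapes of the same type that are equivalent to $\bx$ are linked by a chain of close shapes. Indeed, decompose their difference as above. Each form in $\mathcal{N}$ changes monotonically along the partial sums, so the type does not change. In particular, every vector in the chain is a shape equivalent to $\bx$.

Close shapes can be compared by removing a few wagons. Divide their rakes into corresponding \emph{segments}: for now, the reader may take each rake to be one segment.

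\begin{lemma}
\label{lem:trim}
Let $\by$ and $\by'$ be close. Suppose that the sizes of corresponding segments differ by at most $D$ in total, and are both at least $4D$ whenever they differ. Then there are positions $Q$ and $Q'$ of these shapes, and a set $Z$ of $D$ wagons, such that $Q-Z$ and $Q'-Z$ agree segment by segment. Moreover, in both $Q$ and $Q'$, the wagons of $Z$ in any segment that meets $Z$ form one block, with more than $D$ wagons of that segment on either side.
\end{lemma}

\begin{proof}
Remove the excess from the larger segment of each pair. This takes the same number of wagons, at most $D$, from each shape. Make the number up to $D$ using one pair whose sizes differed. Every affected segment keeps at least $3D\geq2D+2$ wagons, so we may take the wagons from its middle. Finally, label the remaining wagons alike in the two positions.
\end{proof}

A \emph{place} in $\by$ is a rake together with the index of a wagon in it. A \emph{pattern} consists of a set $S$ of rakes and one end of a rake $\rho\notin S$. When $\by(S)\leq j\leq\by(S\cup\{\rho\})$, the pattern \emph{defines} a set of $j$ places: those in $S$, and the first $j-\by(S)$ places from the given end of $\rho$. There are at most $(k+1)2^{k+2}$ patterns.

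A \emph{rule} assigns data of one of the following kinds to each type. It thereby determines a graph $R_\by$ on the places of each shape $\by$.
\begin{itemize}
\item[(A)] A partition of the rakes. Two places are adjacent if they lie in different parts.
\item[(B)] A set of pairs of ends of rakes. Two places are adjacent if they are consecutive in a rake, or lie at a listed pair of ends.
\item[(C)] A set of patterns. Two places are adjacent if they are separated by a set that one of these patterns defines.
\end{itemize}

\begin{definition}
An \emph{obstruction} for $(\bl,\bx)$ is a rule together with an integer $j$ such that $R_\bx$ is neither complete nor edgeless, and every step from a shape $\by\approx\bx$ to a shape $\by'$ carries $R_\by$ onto $R_{\by'}$. Let $\Phi(\bl,\bx)$ be the statement that there is no obstruction for $\bx$, nor for any shape obtained from $\bx$ by removing wagons.
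\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are finitely many rules. For a fixed rule, adjacency in $R_\by$ is a linear criterion in $\bl$, $\bx$, $j$, $\by$ and the two places. The effect of a step on a shape and on a place is also given by a linear criterion, and by Theorem~\ref{thm:shapes} so is the relation $\approx$ on shapes. Hence $\Phi$ is a Presburger criterion, and it can be computed.

If there is an obstruction, then every permutation of places that can be achieved by shunting is an automorphism of $R_\bx$. Some permutation is not, so the puzzle cannot always be solved. A puzzle that can always be solved keeps this property when wagons are removed, so the first statement of the theorem follows.

For the second, set $w_0=(k+1)2^{k+2}+10D$ and $c=kD+w_0$, and suppose that $\Phi$ holds. We may assume that there are more than $c$ wagons, as otherwise we remove them all.

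Call a position \emph{stable} if removing at most $D$ wagons never changes the number of components of its contact graph. This number is at most $k+1$ by Lemma~\ref{lem:contact}(a), and removing wagons cannot increase it. So by removing at most $kD$ wagons we obtain a stable position $P$, with more than $w_0$ wagons. From now on $\bx$ denotes the shape of $P$; it has no obstruction. Any position $Q$ whose shape is equivalent to $\bx$ is equivalent to a relabelling of $P$, so it is stable and $H(Q)$ is isomorphic to $H(P)$. Fix a set $Z_0$ of $D$ wagons.

We rule out three cases. In each, we attach a graph to every such $Q$, in a way that respects relabelling and is unchanged by moves. We show that this graph is described by data of kind (A), (B) or (C) that agree for close shapes. The data then depend only on the type, and so give an obstruction. In the first two cases the value of $j$ is irrelevant, and we apply Lemma~\ref{lem:trim} with the rakes as segments.

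\medskip
\noindent\emph{Case 1: $H(P)$ is disconnected.} Join two wagons of $Q$ when they lie in different components of $H(Q)$. Components are unions of rakes, so this graph is of kind (A). It has an edge, and it is not complete because some rake has two wagons. For close shapes, take $Q$, $Q'$ and $Z$ from Lemma~\ref{lem:trim}. The same rakes are non-empty in $Q$, $Q'$ and $Q-Z$. By stability, two of them lie in the same component of $H(Q)$ exactly when they do so in $H(Q-Z)$, and the same holds for $Q'$. So the data agree.

\medskip
\noindent\emph{Case 2: $H(P)$ is connected and $H(P-Z_0)$ is a cycle.} Then $H(Q-Z)$ is a cycle, of length greater than $3$, whenever $|Z|=D$. No vertex of $H(Q)$ has three neighbours: removing it but keeping them would create a triangle, by Lemma~\ref{lem:contact}(c). So $H(Q)$ is a cycle or a path. Let $R(Q)$ be $H(Q)$, with its two ends joined if it is a path. This is a cycle in which every rake is a path, so it is of kind (B), and it is neither complete nor edgeless. By Lemma~\ref{lem:contact}(c), the cycle $H(Q-Z)$ is obtained from $R(Q)$ by skipping the wagons of $Z$.

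For close shapes, take $Q$, $Q'$ and $Z$ from Lemma~\ref{lem:trim}. No end wagon of a rake lies in $Z$ or is adjacent to $Z$ in $R(Q)$. So two end wagons are adjacent in $R(Q)$ exactly when they are adjacent in $H(Q-Z)$. The same holds for $Q'$, and the data agree.

\medskip
\noindent\emph{Case 3: $H(P)$ is connected and $H(P-Z_0)$ has a $j$-nest for some $j$.} Join two wagons of $Q$ when some barrier of $Q$ separates them. A barrier is a side and every rake is a path, so a barrier splits at most one rake, and splits it into two intervals. Hence every barrier is defined by a pattern, and our graph is of kind (C). It has an edge by Lemma~\ref{lem:barrier}. It is not complete, since each barrier separates the ends of only one edge of $H(Q)$, and there are more edges than patterns.

Let $\by$ and $\by'$ be close, and suppose that a pattern with set $S$ and rake $\rho$ defines a barrier for $\by$. As the types agree, it also defines a set of places in $\by'$. We must show that this set is a barrier.

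Cut $\rho$ into two segments, of sizes $j-\by(S)$ and $\by(S\cup\{\rho\})-j$, and do likewise for $\by'$. Leave the other rakes whole. The sizes of corresponding segments differ by at most $3D_0=D$ in total, and are at least $4D$ when they differ because the types agree. Take $Q$, $Q'$ and $Z$ from Lemma~\ref{lem:trim}, and let $V$ and $V'$ be the sets of wagons that the pattern defines in $Q$ and $Q'$. Then $V\setminus Z=V'\setminus Z$; call this set $U$. Since $V$ is a barrier, $U$ belongs to a $j$-nest of the graph $H'=H(Q-Z)=H(Q'-Z)$. By Lemma~\ref{lem:barrier}, $Q'$ has a barrier $V''$ with $V''\setminus Z$ in the same nest. We show that $V''=V'$.

The sizes of $U$ and $V''\setminus Z$ lie between $j-D$ and $j$, so these sets can differ only in vertices $v_t$ with $j-D<t\leq j$. Suppose that such a $v_t$ is next to a block of $Z$ in $Q'$. After $Z$ is removed, the segment of $v_t$ is a path in $H'$ that continues for at least $D$ vertices in each direction from $v_t$. The vertices along the nest have degree $2$, so this segment contains $v_{t-D},\ldots,v_{t+D}$. These include $v_{|U|}\in U$ and $v_{|U|+1}\notin U$. But each segment lies wholly inside or wholly outside $U$, so this is impossible.

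Thus $V'$ and $V''$ agree on the two wagons that flank any block of $Z$. These wagons share a segment, so they are both inside or both outside $V''$. Only one edge of $H(Q')$ leaves $V''$, so the block between them lies on the same side as they do. Hence $V''\cap Z=V'\cap Z$. Since $|V''|=|V'|=j$, the sets $V''\setminus Z$ and $U$ are members of the nest with the same size. So they are equal, and $V''=V'$ as required.

\medskip
None of the three cases can occur. So $H(P-Z_0)$ is connected, is not a cycle, and has no nest of $8D+1$ sides. Remove any further $8D+2$ wagons. By Lemmas~\ref{lem:kms} and~\ref{lem:contact}(b), all positions of the resulting shape are equivalent. In total we have removed at most $kD+9D+2\leq c$ wagons, and the theorem is proved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:largest}]
Let $f(\bl)$ be the largest number of wagons in a shape $\bx$ for which $\Phi(\bl,\bx)$ holds. (Shapes with no wagons satisfy $\Phi$.) The inequalities follow from Theorem~\ref{thm:main}. The graph of $f$ is given by a Presburger criterion, so it is a finite union of translates of finitely generated monoids~\cite{GinsburgSpanier}. Each of these is the graph of an affine function on a set given by a Presburger criterion, so $f$ is piecewise linear.
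\end{proof}

\section{What if the plan is not fixed?}
\label{sec:hard}

For a fixed plan, Theorem~\ref{thm:shapes} decides whether $\bx\approx\by$ with a bounded number of additions and comparisons. This section shows that no such efficiency should be expected when the plan may vary.

\begin{theorem}
\label{thm:hard}
Given a track plan, lengths $\bl$ and shapes $\bx$ and $\by$, it is PSPACE-complete to decide whether $\bx\approx\by$. This holds even when every track has length $1$ or $2$.
\end{theorem}

\begin{proof}
We can guess the steps one at a time, so the problem is in PSPACE by Savitch's theorem. For hardness we use the following PSPACE-complete problem~\cite{Gopalan}. Given a formula in conjunctive normal form and two satisfying assignments, can one be changed into the other, one variable at a time, keeping the formula satisfied? By adding clauses $z\vee\neg z$ we may assume that every literal occurs.

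A \emph{stub} is a track of length $1$ with all its joins at one end. A join between two stubs is in sight only when the engine is on one of them, so no wagon ever crosses it. The engine walks freely through a network of empty stubs.

A \emph{gate} is a track of length $2$ with one end joined to a stub called the \emph{lever}, and the other end joined to two stubs called \emph{doors}. It holds three wagons: initially two are on the long track and one is on a door. Its stubs are otherwise joined only to stubs outside the gate. A door is \emph{open} when it holds no wagon.

Suppose that at most one door is open. An engine that enters at a door can advance onto the long track, but then the only possible step is for it to return. So the other door stays closed. An engine that enters at the lever is stopped in the same way. From the lever it can open either door, but not both, since three wagons lie ahead of it. Thus at most one door is ever open, a closed door can be opened only from the lever, and the engine always leaves a gate by the stub at which it entered.

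Our plan has a stub called the \emph{hub}, and two stubs $o_z$ and $r_z$ for each variable $z$. A separate \emph{checker} leads from the hub to each $o_z$. It consists of one stage for each clause, in series, and each stage consists of one door for each literal of the clause, in parallel. Each of these \emph{literal doors} has its own gate, whose other door is its \emph{guard}. The levers of all gates for the literals $z$ and $\neg z$ are joined to $r_z$. Finally, two chains of stubs lead from $o_z$ to $r_z$, one for each truth value $b$. Chain $b$ passes through the guards of all literal doors on $z$ that are false when $z=b$.

For an assignment $\alpha$, let $\bx_\alpha$ be the shape with the engine at the hub, two wagons on each long track, and the third wagon of each gate placed so that exactly the true literal doors are open. If $\alpha$ and $\alpha'$ are satisfying assignments that differ only at $z$, then $\bx_\alpha\approx\bx_{\alpha'}$. The engine goes through the checker and chain $\alpha(z)$, works the levers, and returns through the other chain and the checker.

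Conversely, suppose that a sequence of steps takes $\bx_\alpha$ to $\bx_{\alpha'}$, where $\alpha$ is satisfying. Let $\beta(z)$ be the chain by which the engine last travelled from $r_z$ to $o_z$, or $\alpha(z)$ if it has not done so. The guards on that chain were open as it passed. So whenever the engine is in a checker or at the hub, the doors of all literals that are false under $\beta$ are closed. Between consecutive visits to the hub at most one variable changes. After its last change the engine crosses a whole checker, so $\beta$ satisfies the formula. At the end the literal doors that are true under $\alpha'$ are open, so $\beta=\alpha'$. Hence $\alpha$ can be changed into $\alpha'$ as required.
\end{proof}

Several questions remain. We do not know whether Theorem~\ref{thm:main} holds with $c=0$ for every plan, as it does for inglenooks by~\cite{Blackburn}. Our procedure for computing the criteria is far from practical, and it would be good to have an explicit formula for Timesaver. Finally, the plans in Theorem~\ref{thm:hard} have many loops. Is there a polynomial-time algorithm for plans with no loops, in which the sidings may face either way?

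\end{document}
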